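# A Short Convergence Proof for Federated Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated block coordinate descent (FedBCD) trains a personalized model on each edge device and a global model on a network of cloud servers. Wu, Scaglione, Wai, Karakoc, Hreinsson and Ma bounded the rate at which it approaches stationarity. We give a short, self-contained proof of their theorem, based on two changes. First, the disagreement between servers is bounded by a maximum principle over sets of servers, without matrix products or geometric series. Second, this disagreement is merged with the sampling noise into a single gradient error, of which only the square is paid. The proof covers synchronous and asynchronous clouds, momentum, intermittent devices and multiple inner steps, and it improves the dependence of the constants on the stepsizes. Finally, an example shows that the remaining dependence of the noise term on the stepsizes cannot be removed.

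## 1 Introduction

In federated learning, edge devices keep their data and share only models with the cloud. When the data differ across devices, it is natural to give device $i$ its own model $x_i$ and to tie it to a global model $z$ by a penalty. This leads to the objective

$$
F(x,z)=\sum_{i\in\mathcal Q}f_i(x_i,z),\qquad f_i(x_i,z)=g_i(x_i)+\frac{\gamma_i}{2}\|x_i-z\|^2, \tag{1}
$$

where $\mathcal Q$ is the set of devices, $g_i$ is a possibly nonconvex training cost, and $\gamma_i>0$.

FedBCD [1] tackles (1) by alternating projected momentum steps on the devices with decentralized gradient steps on the servers. Its convergence theorem [1, Theorem 1] is proved through four facts, five lemmas and ten auxiliary constants, for one inner step per round. Much of that work is tied to two questions.

(i) *Is a mixing rate needed?* The proof in [1] quotes a geometric rate for products of mixing matrices, unrolls the server recursion, and sums the resulting series and their squares. A uniform bound on the disagreement suffices, and it can be obtained directly.

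(ii) *Must the errors be handled separately?* In [1], the sampling noise and the disagreement are each multiplied by a worst-case step length. Both are errors in the same gradient, and the descent made by the step absorbs them up to their squares.

### 1.1 Contributions

- We prove both parts of [1, Theorem 1] from three short lemmas and one summation. No convergence result on consensus or optimization is quoted.
- The proof allows any number of inner steps and does not require the number of rounds to be large.
- The constants improve. With exact gradients and a fixed device stepsize, all three bounds are $O(1/\sqrt T)$ after $T$ rounds, for every admissible momentum weight.
- We show that the noise constant in the server bound must depend on the ratio of the stepsizes, as it does both in [1] and here.

### 1.2 Related Work

The only earlier proof of the theorem that we know is the one in [1]. We keep its plan of following $F$ at the average server model and reading stationarity from the projection inequality. Later analyses of personalized training [2, 3], including a decentralized one [4], concern other algorithms.

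Our device estimate is a standard computation. Its error-free form and the momentum threshold appear in Wen, Chen and Pong [5, Lemma 3.1], and the proof of [1, Lemma 1] begins in the same way. Paying only the squared error of a projected stochastic step goes back at least to Ghadimi, Lan and Zhang [6].

Disagreement bounds proportional to the stepsize are also well known. The usual route [7, Lemmas 3.2 and 4.1], followed in [1], rests on the mixing analysis of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [8]. Our direct argument borrows three ideas. Bounding sums over a set by a concave function of its size is due to Lovász and Simonovits [9]. Representing a mixing step by a random set is in the spirit of Morris and Peres [10]. Waiting for an edge to cross a cut, and gaining half the smallest weight when it does, comes from [8, Lemmas 2 and 4].

## 2 Problem Statement

Let $\mathcal V$ be a set of $N$ servers. The devices are partitioned into sets $\mathcal Q_n$, $n\in\mathcal V$, and server $n$ keeps a copy $z_n$ of the global model. The problem is to minimize

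$$
\sum_{n\in\mathcal V}\sum_{i\in\mathcal Q_n}f_i(x_i,z_n)
$$

subject to $x_i\in\mathcal X$ and to all copies $z_n$ being equal. Each $g_i$ is the average of a loss $h(\cdot\,;s)$ over the samples $s$ on device $i$. Throughout,

$$
\bar z=\frac1N\sum_{n\in\mathcal V}z_n,\qquad \Gamma=\sum_{i\in\mathcal Q}\gamma_i,\qquad D=\operatorname{diam}\mathcal X .
$$

## 3 Federated Block Coordinate Descent

We recall [1, Algorithm 1]. All models start at a common point $x^{(0)}\in\mathcal X$. Round $t=0,\dots,T-1$ has two phases.

**Update on the edge device.** Each device stores its last two iterates $(x,x^-)$. Both are initially $x^{(0)}$, and they are kept between activations. An activated device $i\in\mathcal Q_n$ takes between $1$ and $K_x$ *device steps* $(x,x^-)\leftarrow(x^+,x)$, where

$$
y=x+\zeta(x-x^-),\qquad x^+=\Pi_{\mathcal X}\Big(y-\eta_x\big(\nabla g_i(y)+\delta+\gamma_i(y-z_n^{(t)})\big)\Big). \tag{2}
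$$

Here $\Pi_{\mathcal X}$ is the Euclidean projection, and $\nabla g_i(y)+\delta$ is the average of $\nabla h(y;\xi)$ over $R$ fresh independent samples $\xi$. Exact gradients correspond to $\delta=0$. Inactive devices do nothing. The models after this phase are denoted by $x_i^{(t+1)}$.

**Update on the cloud server.** Starting from $z_n^{(t)}$, the servers take $K_z$ *cloud steps*

$$
w_n=\sum_{m\in\mathcal V}a^{(t)}_{n,m}z_m,\qquad z_n^+=w_n-\eta_z\sum_{i\in\mathcal Q_n}\gamma_i\big(w_n-x_i^{(t+1)}\big), \tag{3}
$$

and end at $z_n^{(t+1)}$. This is the Async-cloud setting. As in [1], the Sync-cloud setting is the case $N=1$.

## 4 Theoretical Convergence Analysis

We work under the assumptions of [1].

**Assumption 1.** In any $p$ consecutive rounds, every device is activated. Over any $q$ consecutive rounds, the union of the server graphs $(\mathcal V,\mathcal E^{(t)})$ is strongly connected.

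**Assumption 2.** The set $\mathcal X$ is compact and convex, and $g_i$ and $\nabla g_i$ are bounded on it. The gradient $\nabla g_i$ is $L_i$-Lipschitz on $\tilde{\mathcal X}=\operatorname{conv}\{x+\lambda(x-x'):x,x'\in\mathcal X,\ 0\le\lambda\le1\}$.

**Assumption 3.** Each matrix $(a^{(t)}_{n,m})$ is doubly stochastic. Its entries are at least $c>0$ on $\mathcal E^{(t)}$, which includes the loops $(n,n)$, and are zero elsewhere.

**Assumption 4.** Let $\rho_i\in[0,L_i+\gamma_i]$ be such that $f_i(\cdot,z)+\frac{\rho_i}{2}\|\cdot\|^2$ is convex on $\tilde{\mathcal X}$. For some $d>0$ and $\omega\in(0,1)$, and for all $i$,

$$
0<\eta_x\le\frac1{L_i+\gamma_i},\qquad \eta_z=\frac d{\sqrt T}\le\frac1{\max_j\gamma_j\,\max_n|\mathcal Q_n|},\qquad 0\le\zeta\le\frac{\omega}{\sqrt{1+\rho_i\eta_x}} .
$$

**Assumption 5.** At every point, a one-sample gradient on device $i$ has mean $\nabla g_i$ and variance at most $\sigma^2$.

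We have made two conventions of [1] explicit. The meaning of $\rho_i$ is that of [1, Fact 3]. The loops are present in the protocols of [1] and are a hypothesis of the mixing lemma that it quotes from [7].

**Theorem 1.** *Let Assumptions 1–5 hold.*

*(i) For all $i\in\mathcal Q$, $n\in\mathcal V$ and $\hat x\in\mathcal X$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\Big\langle\nabla_{x_i}f_i\big(x_i^{(t+1)},\bar z^{(t)}\big),\,\hat x-x_i^{(t+1)}\Big\rangle\ \ge\ -\frac{A_1}{T^{1/4}}-\frac{A_2}{R^{1/4}}, \tag{4}
$$

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\Big\|\sum_{j\in\mathcal Q}\gamma_j\big(\bar z^{(t)}-x_j^{(t+1)}\big)\Big\|^2\ \le\ \frac{B_1}{\sqrt T}+\frac{B_2}{\sqrt R}, \tag{5}
$$

$$
\frac1T\sum_{t=0}^{T-1}\big\|\bar z^{(t)}-z_n^{(t)}\big\|\ \le\ \frac C{\sqrt T}, \tag{6}
$$

*with*

$$
A_1=M\sqrt{\frac{\eta_z}{\eta_x}},\quad A_2=M\sigma,\quad B_1=M,\quad B_2=M\sigma\sqrt{\frac{\eta_x}{\eta_z}},\quad C=\frac{2NqK_z\Gamma Dd}{c}.
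$$

*The number $M$ depends only on $N,|\mathcal Q|,K_x,K_z,p,q,c,d,\omega,D$, the $\gamma_i$, and the bounds on $\nabla g_i$ over $\mathcal X$.*

*(ii) With exact gradients, the same bounds hold with $A_2=B_2=0$.*

The proof is given in Appendix A.

**Remark 1.** This is [1, Theorem 1] without the requirement that $T$ be large. The $z^{(t)}$ printed in its second inequality is $\bar z^{(t)}$; see [1, Lemma 4].

The constants in [1] also depend on the stepsizes. There, $B_1$ and $B_2$ carry the factor $\kappa=\max\{\eta_x/\eta_z,\eta_z/\eta_x\}$, and $A_1$ and $A_2$ inherit $\sqrt\kappa$. We do not reproduce those expressions, but ours are no larger, up to a factor independent of $T$, $R$ and the stepsizes.

The constant $B_1$ of [1] also contains a term of order $\kappa\zeta/\eta_x\ge\zeta\sqrt T/d$, whereas ours is bounded. If $\eta_x$ is proportional to $\eta_z$, all five of our constants are independent of $T$ and $R$.

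For fixed $\eta_x$, the constant $B_2$ grows like $T^{1/4}$ here and like $T^{1/2}$ in [1]. Some growth is unavoidable.

**Proposition 1.** *For each $R$ there is an instance satisfying Assumptions 1–5, with $\eta_x=1/3$ and $\eta_z=1/\sqrt T$, on which the left side of (5) is at least $1/4$ whenever $T\ge16R^2$. The values of $L_i$, $\sigma$ and all the parameters of $M$ are the same for every $R$.*

Taking $T=16R^2$ shows that if $B_1$ is bounded, then $B_2$ must be of order at least $\sqrt R$, which is the order of $\sqrt{\eta_x/\eta_z}$. The proposition is proved in Appendix B and is not used for Theorem 1.

## 5 Conclusion

The convergence of FedBCD rests on two observations. The servers always agree to within $O(\eta_z)$, and this disagreement costs $O(\eta_z^2)$ per round in the objective. Since $T\eta_z^2=d^2$, the total cost is bounded, and the usual descent argument for a single server goes through.

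# Appendix

## A Proof of Theorem 1

**Notation.** We write $a\lesssim b$ if $a\le M'b$, where $M'$ depends only on the quantities listed for $M$. Put

$$
\varepsilon=\frac C{\sqrt T}=\frac{2NqK_z}{c}\,\eta_z\Gamma D,\qquad \alpha=\frac{K_z\eta_z}{N}.
$$

Then $\alpha\Gamma D\le\varepsilon/N$, and each of $T\varepsilon^2$, $T\alpha\varepsilon$ and $\eta_x$ is $\lesssim1$. The quantities to be bounded are

$$
G^{(t)}=\sum_{i\in\mathcal Q}\gamma_i\big(\bar z^{(t)}-x_i^{(t+1)}\big),\qquad
r_i^{(t)}=\max_{\hat x\in\mathcal X}\Big\langle\nabla_{x_i}f_i\big(x_i^{(t+1)},\bar z^{(t)}\big),\,x_i^{(t+1)}-\hat x\Big\rangle\ge0 .
$$

All estimates up to and including (13) hold for every realization of the algorithm.

### A.1 Preliminary Facts

The device iterates are projected onto $\mathcal X$. By Assumptions 3 and 4, both parts of (3) are convex combinations. Hence all $x_i$, $w_n$ and $z_n$ lie in $\mathcal X$. Since $\zeta<1$, every $y$ in (2) lies in $\tilde{\mathcal X}$.

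**Lemma 1.** *Every $z_n$ and every $w_n$ occurring in round $t$ is within distance $\varepsilon$ of $\bar z^{(t)}$.*

This lemma gives (6). It is proved in Section A.4.

### A.2 Progress of the Edge-Device and Cloud-Server Updates

Consider a step (2) taken by device $i\in\mathcal Q_n$ in round $t$, and set

$$
\phi=f_i(\cdot,\bar z^{(t)}),\qquad v=\frac{x-x^-}{\eta_x},\qquad v^+=\frac{x^+-x}{\eta_x},\qquad e=\delta+\gamma_i\big(\bar z^{(t)}-z_n^{(t)}\big).
$$

The step then reads $x^+=\Pi_{\mathcal X}\big(y-\eta_x(\nabla\phi(y)+e)\big)$, and $\|e\|\le\|\delta\|+\gamma_i\varepsilon$ by Lemma 1.

**Lemma 2.** *Every device step satisfies*

$$
\frac2{\eta_x}\big(\phi(x^+)-\phi(x)\big)\le\omega^2\|v\|^2-\|v^+\|^2-2\langle e,v^+\rangle, \tag{7}
$$

$$
\langle\nabla\phi(x^+),x^+-\hat x\rangle\le D\big(2\|v^+\|+2\|v\|+\|e\|\big)\qquad\text{for all }\hat x\in\mathcal X. \tag{8}
$$

*Proof:* Since $x^+-y=\eta_x(v^+-\zeta v)$, the projection inequality is

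$$
\big\langle\nabla\phi(y)+e+v^+-\zeta v,\ x^+-\hat x\big\rangle\le0\qquad\text{for all }\hat x\in\mathcal X. \tag{9}
$$

The gradient $\nabla\phi$ is $1/\eta_x$-Lipschitz, so $\|\nabla\phi(x^+)-\nabla\phi(y)\|\le\|v^+-\zeta v\|$. Together with (9), this gives (8).

Next, expand $\phi$ at $y$, bounding $\phi(x^+)$ above by smoothness and $\phi(x)$ below by weak convexity:

$$
\frac2{\eta_x}\big(\phi(x^+)-\phi(x)\big)\le2\langle\nabla\phi(y),v^+\rangle+\|v^+-\zeta v\|^2+\rho_i\eta_x\zeta^2\|v\|^2 .
$$

By (9) with $\hat x=x$, the first term is at most $-2\langle e+v^+-\zeta v,v^+\rangle$. The right side is therefore at most $\zeta^2(1+\rho_i\eta_x)\|v\|^2-\|v^+\|^2-2\langle e,v^+\rangle$, and Assumption 4 gives (7). ∎

**Lemma 3.** *In every round, $\|\bar z^{(t+1)}-\bar z^{(t)}\|\le\varepsilon$ and*

$$
F\big(x^{(t+1)},\bar z^{(t+1)}\big)-F\big(x^{(t+1)},\bar z^{(t)}\big)\le-\alpha\|G^{(t)}\|^2+2\alpha\Gamma^2D\varepsilon. \tag{10}
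$$

*Proof:* Mixing preserves the mean. Thus $\bar z^{(t+1)}=\bar z^{(t)}-\alpha\tilde G$, where $\tilde G$ is the average of $\sum_n\sum_{i\in\mathcal Q_n}\gamma_i(w_n-x_i^{(t+1)})$ over the $K_z$ cloud steps. Both $\tilde G$ and $G^{(t)}$ have norm at most $\Gamma D$, which gives the first claim. Lemma 1 gives $\|\tilde G-G^{(t)}\|\le\Gamma\varepsilon$. As $F$ is quadratic in $z$, the left side of (10) equals

$$
-\alpha\langle G^{(t)},\tilde G\rangle+\tfrac12\Gamma\alpha^2\|\tilde G\|^2\le-\alpha\|G^{(t)}\|^2+\alpha\Gamma^2D\big(\varepsilon+\tfrac12\alpha\Gamma D\big).
$$

Now use $\alpha\Gamma D\le\varepsilon$. ∎

### A.3 Proof of Theorem 1

Let $\sum'$ denote a sum over all steps of all devices. It has at most $K_x|\mathcal Q|T$ terms. The vector $v$ of a step is either zero or the $v^+$ of the same device's previous step. Hence

$$
{\sum}'\|v\|^2\le{\sum}'\|v^+\|^2,\qquad {\sum}'\|e\|^2\lesssim1+{\sum}'\|\delta\|^2, \tag{11}
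$$

where the second bound uses $T\varepsilon^2\lesssim1$.

In round $t$, the device steps take $F(x^{(t)},\bar z^{(t)})$ to $F(x^{(t+1)},\bar z^{(t)})$. So when we add $\eta_x/2$ times (7) over all steps to (10) over all rounds, the values of $F$ telescope. Put $\mu=(1-\omega^2)/2$. Using $-2\langle e,v^+\rangle\le\mu\|v^+\|^2+\|e\|^2/\mu$ and (11), we get

$$
\begin{aligned}
\frac{\mu\eta_x}2{\sum}'\|v^+\|^2+\alpha\sum_t\|G^{(t)}\|^2
&\le F(x^{(0)},\bar z^{(0)})-F(x^{(T)},\bar z^{(T)})+2T\alpha\Gamma^2D\varepsilon+\frac{\eta_x}{2\mu}{\sum}'\|e\|^2\\
&\lesssim1+\eta_x{\sum}'\|\delta\|^2 .
\end{aligned}\tag{12}
$$

To bound $r_i^{(t)}$ for $t\ge p$, take the last step of device $i$ up to the end of round $t$. It has $x^+=x_i^{(t+1)}$ and occurs in a round $s>t-p$. Lemma 3 gives $\|\bar z^{(t)}-\bar z^{(s)}\|\le p\varepsilon$, so (8) yields

$$
r_i^{(t)}\le D\big(2\|v^+\|+2\|v\|+\|e\|+\gamma_ip\varepsilon\big).
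$$

Each step is used for at most $p$ values of $t$, and $r_i^{(t)}\lesssim1$ for $t<p$. Squaring, summing, and applying (11) and (12), we obtain

$$
\eta_x\sum_t\sum_i\big(r_i^{(t)}\big)^2+\eta_z\sum_t\|G^{(t)}\|^2\ \lesssim\ 1+\eta_x{\sum}'\|\delta\|^2 . \tag{13}
$$

Given the past, each $\delta$ is an average of $R$ independent centered vectors of variance at most $\sigma^2$. Thus $\mathbb E\sum'\|\delta\|^2\lesssim T\sigma^2/R$. Since $\eta_zT=d\sqrt T$, taking expectations in (13) gives

$$
\frac1T\sum_t\mathbb E\big(r_i^{(t)}\big)^2\lesssim\frac{\eta_z}{\eta_x\sqrt T}+\frac{\sigma^2}R,\qquad
\frac1T\sum_t\mathbb E\|G^{(t)}\|^2\lesssim\frac1{\sqrt T}+\frac{\eta_x\sigma^2}{\eta_zR}.
$$

The first bound implies (4), by the Cauchy–Schwarz inequality and $R^{-1/2}\le R^{-1/4}$.

In the second bound, the last term may be replaced by its square root. This is clear if that term is at most $1$, and otherwise it follows from $\|G^{(t)}\|\le\Gamma D$. This proves (5).

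With exact gradients, $\delta=0$ in (13), which proves part (ii). ∎

### A.4 Proof of Lemma 1

For a state $(z_n)$ of the servers and a set $S\subseteq\mathcal V$, put

$$
u(S)=\sum_{n\in S}(z_n-\bar z),\qquad \psi(S)=|S|\,(N-|S|).
$$

Let $\Lambda\ge0$ be the least number such that $\|u(S)\|\le\Lambda\psi(S)$ for every $S$ and every state of the run, including those within rounds. It exists because the run is finite and $u(\emptyset)=u(\mathcal V)=0$. We claim that $\Lambda\le\varepsilon/N$. We may assume $\Lambda>0$. Fix a nonempty proper subset $S$ and a state at which equality holds.

*Effect of one step.* Write (3) as $z_n^+=w_n+\Delta_n$, so that $\sum_n\|\Delta_n\|\le\eta_z\Gamma D$. The numbers $b_m=\sum_{n\in S}a_{n,m}$ lie in $[0,1]$ and sum to $|S|$, and

$$
u^+(S)=\sum_mb_m(z_m-\bar z)+\sum_n\Big(\mathbf 1_S(n)-\frac{|S|}N\Big)\Delta_n .
$$

The last sum has norm at most $\eta_z\Gamma D$. Call the step *crossing* if $a_{n,m}>0$ for some $n\in S$ and $m\notin S$.

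If the step is not crossing, then $b$ vanishes outside $S$, so $b=\mathbf 1_S$. Hence $\|u(S)\|$ grows by at most $\eta_z\Gamma D$.

If it is crossing, such an $m$ satisfies $c\le b_m\le1-a_{m,m}\le1-c$, so $b_m(1-b_m)\ge c/2$. Form a random set $S'$ by including each server $k$ independently with probability $b_k$. Averaging over $S'$ alone,

$$
\mathbb E\,u(S')=\sum_kb_k(z_k-\bar z),\qquad \mathbb E\,\psi(S')=\psi(S)-\operatorname{Var}|S'|\le\psi(S)-\frac c2 .
$$

By the definition of $\Lambda$, the state after a crossing step therefore satisfies

$$
\|u(S)\|\le\Lambda\Big(\psi(S)-\frac c2\Big)+\eta_z\Gamma D. \tag{14}
$$

The initial state also satisfies (14), because there $u=0$.

*The extremal state.* Any $qK_z$ consecutive cloud steps meet $q$ consecutive rounds, so by Assumption 1 one of them is crossing. The extremal state is thus reached from a state satisfying (14) by fewer than $qK_z$ non-crossing steps. Consequently

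$$
\Lambda\psi(S)\le\Lambda\Big(\psi(S)-\frac c2\Big)+qK_z\eta_z\Gamma D,
$$

which is the claim $\Lambda\le\varepsilon/N$.

Taking singletons shows that every $z_n$, and hence every $w_n$, is within $(N-1)\varepsilon/N$ of the current mean. During a round, the mean moves by at most $K_z\eta_z\Gamma D/N\le\varepsilon/N$. The lemma follows. ∎

## B Proof of Proposition 1

Take one server and one device that is always active. Let $\mathcal X=[-1,1]$, $\gamma=K_x=K_z=1$, $\zeta=0$ and $x^{(0)}=1$. Let $h(x;s)=-x^2+sx$, with $2R^2$ samples: one equal to $8R$, one equal to $-8R$, and the rest zero. Then $g(x)=-x^2$, and the assumptions hold with $L=2$, $\rho=1$, $\omega=1/2$, $\sigma=8$ and $p=q=c=d=1$.

The device step is $x^+=\Pi_{\mathcal X}\big((4x+z-\delta)/3\big)$, where $\delta$ is symmetric and takes values in $8\mathbb Z$. Suppose $x=\pm1$ and $|z|\le1$. Then $x^+=x$ if $\delta=0$, and $x^+=-\operatorname{sign}\delta$ otherwise. So all device iterates are $\pm1$, and $x^+$ has conditional mean $(1-\pi)x$, where $\pi=\Pr(\delta\ne0)$. Counting batches with exactly one nonzero sample gives

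$$
\pi\ge\frac1R\Big(1-\frac{R-1}{R^2}\Big)\ge\frac3{4R}\ge3\eta_z .
$$

Let $a_t=\mathbb E|G^{(t)}|=1-\mathbb E[x^{(t+1)}z^{(t)}]\in[0,2]$, running one extra round to define $a_T$. Since $z^{(t+1)}=(1-\eta_z)z^{(t)}+\eta_zx^{(t+1)}$,

$$
a_{t+1}=\pi+(1-\pi)(1-\eta_z)a_t\ge\pi+a_t-(\pi+\eta_z)a_t .
$$

Summing over $t$ and using $2/T\le\eta_z$, we find

$$
\frac1T\sum_{t=0}^{T-1}a_t\ge\frac{\pi-\eta_z}{\pi+\eta_z}\ge\frac12 .
$$

By the Cauchy–Schwarz inequality, the left side of (5) is at least $1/4$. ∎
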